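\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\idx}[1]{\lceil #1 \rfloor}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}

\title{The Matroid of a Generalized Index Coding Problem Does Not Determine Its Rate, Even Approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In generalized index coding, the side information and the demands of the receivers are linear functions of the messages. These functions form a matroid, and the \textit{Has-sets} and \textit{Want-sets} form a discrete polymatroid that records all their joint entropies. We show that neither object determines the optimal broadcast rate within any constant factor, where nonlinear codes of every dimension are allowed. For fixed $\varepsilon>0$ and every even $m$, we construct two problems with $m$ messages and $2^{O(m\log m)}$ receivers, over the same large finite field and with the same matroid, whose optimal rates are at most $2$ and at least $(1/2-\varepsilon)m$. The order of this gap in $m$ is the largest possible. With polynomially many receivers we obtain rates at most $m^{\varepsilon}$ and at least $m^{1-\varepsilon}$, for infinitely many $m$. The construction gives Reed--Solomon shares of the messages to the receivers of an arbitrary problem with single demands, after replicating each receiver many times. For one choice of evaluation points two transmissions then suffice, while for another the optimal rate is almost unchanged. The converse follows from a dimension-free Kakeya inequality for mutual information. On the first pair of problems, Shannon's inequalities with functional submodularity give no lower bound above $2$.
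\end{abstract}

\section{Introduction}
\label{sec:intro}

A source that broadcasts to many receivers can save transmissions by using what the receivers already know. Index coding, formulated by Birk and Kol \cite{BK}, asks how large this saving can be when every receiver knows some messages and demands others. Receivers that have overheard coded packets know linear combinations of the messages. The model in which both the \textit{Has-sets} and the \textit{Want-sets} consist of linear combinations is called generalized index coding \cite{DSS}, or linear computation broadcast \cite{SJ}.

Linear index codes were related to matroid representations in \cite{ESG} and to discrete polymatroids in \cite{MR}. Thomas and Rajan \cite{TR} carried these connections over to generalized index coding. Their criterion for a linear code is a condition on representing matrices, whereas for conventional problems it can be expressed through a rank function. They also built from each matroid a problem that has a perfect scalar binary linear code exactly when the matroid is binary. They proposed studying non-binary matroids and other linear combinations in the \textit{Has-sets}. A non-binary matroid can have many inequivalent representations, and this raises a basic question. How much do the matroid and the discrete polymatroid of a problem say about its optimal rate?

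For two receivers the discrete polymatroid determines the rate, as shown by Sun and Jafar \cite{SJ}, who also showed that joint entropies do not suffice for nonlinear functions. Yao and Jafar \cite{YJ3} solved the linear problem for three receivers. There the joint entropies are insufficient, but a tight converse follows from functional submodularity, that is, from Shannon's inequalities applied also to further linear functions of the messages. For a multiple-access problem with three users, Sun \cite{Sun} found two representations of the matroid $U_{2,4}$ over one field with optimal sum rates $3/2$ and $2$. For conventional index coding, Shannon's inequalities are known not to be tight \cite{SJS}. These separations are by small constant factors. They leave open whether the matroid determines the rate approximately.

We show that it does not. Our contributions are the following.

\begin{itemize}
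\item Let $\cI$ be any problem in which each receiver demands one function, and let $\varepsilon>0$. Over an extension field we construct a family of problems with a \emph{single} matroid, one problem for each subset $T$ of the receivers of $\cI$. The rate of this problem agrees with that of $\cI$ restricted to $T$, up to a factor $1+\varepsilon$ and an additive $2$ (Theorem~\ref{thm:main}).
\item In particular, two problems with $m$ messages, $2^{O(m\log m)}$ receivers and the same matroid can have rates at most $2$ and at least $(1/2-\varepsilon)m$. Functional submodularity gives at most $2$ for both (Corollary~\ref{cor:gap}). Over $\F_2$, problems with the same discrete polymatroid have rates with unbounded ratio (Corollary~\ref{cor:binary}).
\item With $m^{O(1)}$ receivers, problems with the same matroid over a large field can have rates at most $m^{\varepsilon}$ and at least $m^{1-\varepsilon}$ (Theorem~\ref{thm:poly}).
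\item For uniform $x,y\in\F_q^n$ and an arbitrary finite random variable $L$, we prove
\[
\min_{\lambda\in\Lambda} I(L;x+\lambda y)\le I(L;x+\mu y)+\eta\, I(L;x,y)
\]
for every nonempty $\Lambda\subseteq\F_q$ and every $\mu\in\F_q$, with $\eta=\log_q(2q/|\Lambda|)$ (Theorem~\ref{thm:kakeya}). This inequality gives all our lower bounds, which therefore hold for nonlinear codes.
\end{itemize}

The main new point is the converse. That alignment over a subfield gives gains of order $m$ for random coefficients in a large field is due to Yao and Jafar \cite{YJG}. Our short codes use the Frobenius map, as in \cite{Sun}, and evaluation points in subfields of distinct prime degrees, as in the repair scheme of Tamo, Ye and Barg \cite{TYB}. The converse uses Dvir's polynomial method \cite{Dvir} with multiplicities \cite{DKSS}, and random translations as in \cite{EOT}. Green and Ruzsa \cite{GR} gave an entropy form of the finite field Kakeya theorem, with an error proportional to the entropies of the projections. The error in our inequality is proportional to the information in $L$, which can be much smaller. The iteration behind Theorem~\ref{thm:poly} is modelled on the lexicographic products of Blasiak, Kleinberg and Lubetzky \cite{BKL}.

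Section~\ref{sec:gic} fixes the model, and Section~\ref{sec:mat} defines the matroid, the discrete polymatroid and the Shannon bound of a problem. Section~\ref{sec:con} gives the construction and Section~\ref{sec:kak} proves the Kakeya inequality. The main theorem is proved in Section~\ref{sec:main} and the version with polynomially many receivers in Section~\ref{sec:poly}. Section~\ref{sec:concl} concludes the paper.

\textit{Notations:} We write $\idx{m}$ for $\{1,\ldots,m\}$. All random variables take finitely many values. In a statement about the field $\F_q$, entropy $H$ and mutual information $I$ are taken to base $q$. Field automorphisms act on vectors and matrices entrywise.

\section{Generalized Index Coding}
\label{sec:gic}

\begin{definition}
A \emph{generalized index coding problem} $\cI$ over $\F_q$ has $m$ messages and $N$ receivers. Receiver $k$ is given by a knowledge matrix $K_k$, possibly with no columns, and a demand matrix $D_k$. Both have $m$ rows and entries in $\F_q$. In dimension $n$ the messages are the columns of $X\in\F_q^{n\times m}$. The \textit{Has-set} of receiver $k$ is $XK_k$ and its \textit{Want-set} is $XD_k$.

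A \emph{code} of dimension $n$ is a map $f$ from $\F_q^{n\times m}$ to a finite set $\mathcal{A}$ such that $XD_k$ is a function of $(f(X),XK_k)$ for every $k$. Its length is $l=\log_q|\mathcal{A}|$ and its rate is $l/n$. The \emph{optimal rate} $\beta(\cI)$ is the infimum of the rates of all codes of all dimensions.
\end{definition}

Codes need not be linear. A problem has \emph{single demands} if each $D_k$ has one column. Splitting receivers puts any problem in this form without changing its codes. For $T\subseteq\idx{N}$, the problem $\cI_T$ keeps only the receivers in $T$, and $\beta(\cI_\emptyset)=0$.

The optimal rate is unchanged when $\cI$ is regarded as a problem over $\F_{q^e}$. Indeed, a basis of $\F_{q^e}$ over $\F_q$ identifies the codes of dimension $n$ over $\F_{q^e}$ with the codes of dimension $en$ over $\F_q$, and any code can be repeated $e$ times.

We use two standard tools. The first is covering by translates.

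\begin{lemma}
\label{lem:cover}
If $A\subseteq\F_q^\nu$ is nonempty, then $\F_q^\nu$ is a union of at most $(1+\nu\ln q)q^\nu/|A|$ translates of $A$.
\end{lemma}
\begin{IEEEproof}
Take $J=\lfloor q^\nu\nu\ln q/|A|\rfloor+1$ independent uniform translates. The expected number of uncovered points is at most $q^\nu\exp(-J|A|/q^\nu)<1$.
\end{IEEEproof}

The second is the method of types \cite[Ch.~2]{CK}. Let $(U,T)$ have rational probabilities and let $s$ be a multiple of their common denominator. Fix a sequence $\tau$ of length $s$ whose empirical distribution is the law of $T$. Let $S(U)$ be the set of sequences whose joint empirical distribution with $\tau$ is the law of $(U,T)$. For functions $\phi,\psi$ applied termwise, the following hold.
\begin{itemize}
\item[(T1)] $|S(U)|=q^{sH(U|T)-O(\log s)}$ as $s\to\infty$.
\item[(T2)] $\phi$ maps $S(U)$ onto $S(\phi(U))$.
\item[(T3)] The sequences in $S(U)$ with a given image under $\phi$ have at most $q^{sH(\psi(U)|\phi(U),T)}$ images under $\psi$.
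\end{itemize}

These tools turn an approximate code into an exact one.

\begin{lemma}
\label{lem:round}
Let $X$ be uniform on $\F_q^{n\times m}$. For every random variable $L$,
\[
n\beta(\cI)\le I(L;X)+\sum_{k=1}^N H(XD_k\mid L,XK_k).
\]
\end{lemma}
\begin{IEEEproof}
Write $r=I(L;X)$ and $\delta$ for the sum. By continuity we may assume that the probabilities of $L$ given $X$ are rational. Take $T=L$ and regard $S=S(X)$ as a subset of $\F_q^{sn\times m}$. By (T1), $|S|=q^{s(nm-r)-O(\log s)}$.

For each $k$ and each value $a$ of $ZK_k$ with $Z\in S$, choose one of the values of $ZD_k$ on $\{Z\in S: ZK_k=a\}$, uniformly and independently. Keep those $Z\in S$ that agree with the choices for all $k$. By (T3), each $Z$ is kept with probability at least $q^{-s\delta}$. Hence there is $A\subseteq S$ with $|A|\ge q^{-s\delta}|S|$ on which $ZD_k$ is a function of $ZK_k$ for every $k$. By linearity, every translate of $A$ has the same property.

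Cover $\F_q^{sn\times m}$ by translates of $A$ using Lemma~\ref{lem:cover}, and broadcast the index of a translate containing the messages. This is a code of dimension $sn$ and length at most $s(r+\delta)+O(\log s)$. Let $s\to\infty$.
\end{IEEEproof}

\section{Matroids and Discrete Polymatroids}
\label{sec:mat}

\subsection{The Matroid and the Discrete Polymatroid of a Problem}

We follow \cite{Ox} for matroids and \cite{HH} for discrete polymatroids.

\begin{definition}
The \emph{matroid} of $\cI$ is the vector matroid of
\[
[\,\mathrm{Id}_m\ \ K_1\ \ D_1\ \cdots\ K_N\ \ D_N\,],
\]
with each element labelled by its position. The \emph{discrete polymatroid} of $\cI$ is represented by the $2N$ column spaces of $K_1,D_1,\ldots,K_N,D_N$.
\end{definition}

Thus two problems with the same matroid have the same linear dependencies among their individual messages, known functions and demanded functions. They also have the same discrete polymatroid. For uniform messages of dimension $n$, the joint entropy of any collection of \textit{Has-sets} and \textit{Want-sets} is $n$ times its rank.

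A conventional problem is determined by its matroid. So is a problem over $\F_2$, because the entries of the matrix can be read from the fundamental circuits.

\subsection{The Shannon Bound}

Let $V=\F_q^m$. Write $\mathcal{H}_k$ and $\mathcal{U}_k$ for the column spaces of $K_k$ and $[K_k\ D_k]$. Given a code and uniform $X$, put $\varphi(W)=H(f(X)\mid XW)/n$ for each subspace $W$ of $V$. Here $XW$ is the collection of all $Xw$ with $w\in W$. Shannon's inequalities and decodability give the following.
\begin{itemize}
\item[(S1)] $\varphi(V)=0$.
\item[(S2)] $0\le\varphi(W)-\varphi(W')\le\dim W'-\dim W$ if $W\subseteq W'$.
\item[(S3)] $\varphi(W+W')+\varphi(W\cap W')\le\varphi(W)+\varphi(W')$.
\item[(S4)] $\varphi(\mathcal{H}_k)-\varphi(\mathcal{U}_k)=\dim\mathcal{U}_k-\dim\mathcal{H}_k$ for all $k$.
\end{itemize}

\begin{definition}
The \emph{Shannon bound} $\beta_{\mathrm{Sh}}(\cI)$ is the least value of $\varphi(\{0\})$ over all real functions satisfying (S1)--(S4).
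\end{definition}

We have $\beta_{\mathrm{Sh}}\le\beta$. Since all subspaces are allowed, this bound includes functional submodularity.

\begin{theorem}
\label{thm:shannon}
If $\cI$ has single demands and $\mathcal{H}_j+\mathcal{H}_k=V$ for all $j\ne k$, then $\beta_{\mathrm{Sh}}(\cI)\le2$.
\end{theorem}
\begin{IEEEproof}
Discard the receivers with $\mathcal{U}_k=\mathcal{H}_k$, for which (S4) is vacuous. Put $\varphi(V)=0$. For $W\ne V$, put $\varphi(W)=1$ if $W$ is a hyperplane or contains some $\mathcal{U}_k$, and put $\varphi(W)=2$ otherwise. Conditions (S1) and (S2) are immediate.

For (S4), if $\mathcal{U}_k=V$ then $\mathcal{H}_k$ is a hyperplane, as required. Otherwise $\varphi(\mathcal{U}_k)=1$ and $\mathcal{H}_k$ has codimension at least two. It contains neither $\mathcal{U}_k$ nor any other $\mathcal{U}_j$, since $\mathcal{H}_j+\mathcal{H}_k=V$. So $\varphi(\mathcal{H}_k)=2$.

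For (S3), we may assume that $W$ and $W'$ are incomparable. If one of them has value $2$, the inequality follows from (S2). Suppose both have value $1$. If $W+W'=V$, the left side is at most $2$. Otherwise neither is a hyperplane, so $W\supseteq\mathcal{U}_j$ and $W'\supseteq\mathcal{U}_k$ for some $j,k$. As $W+W'\neq V$ we have $j=k$, and all four values are $1$.
\end{IEEEproof}

\section{Generalized Index Coding from Reed--Solomon Shares}
\label{sec:con}

In this section we attach evaluation points to the receivers of a problem. We show that the resulting matroid depends on the points only through their coincidences, and that suitable points allow very short codes.

\begin{definition}
\label{def:lift}
Let $\cI$ be a problem over a finite field $\F$ with $m$ messages and $N$ receivers. Let $\Lambda=(\Lambda_1,\ldots,\Lambda_N)$ be nonempty subsets of $\F\setminus\{0\}$. The problem $\cI[\Lambda]$ is defined as follows.
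\begin{enumerate}
\item Its $2m$ messages are the columns of $x,y\in\F^{n\times m}$.
\item For each $k\in\idx{N}$ and $\lambda\in\Lambda_k$ it has a receiver $(k,\lambda)$ with \textit{Has-set} $(x+\lambda y,\ yK_k)$ and \textit{Want-set} $yD_k$.
\end{enumerate}
\end{definition}

For uniform messages, the share $x+\lambda y$ is independent of $y$, and any two different shares determine $(x,y)$. A code for $\cI$ applied to $y$ serves every receiver, so
\begin{equation}
\label{eq:trivial}
\beta(\cI[\Lambda])\le\beta(\cI).
\end{equation}

\begin{lemma}
\label{lem:matroid}
Let $\cI$ and $\cI'$ have the same matroid. Let $\pi:\bigcup_k\Lambda_k\to\bigcup_k\Lambda'_k$ be a bijection with $\pi(\Lambda_k)=\Lambda_k'$ for all $k$. Then $\cI[\Lambda]$ and $\cI'[\Lambda']$ have the same matroid, with receiver $(k,\lambda)$ corresponding to $(k,\pi(\lambda))$.
\end{lemma}
\begin{IEEEproof}
Each element of the matroid of $\cI[\Lambda]$ is of one of two kinds. It is either an element of the matroid of $\cI$ applied to $y$, or a function $x_i+\lambda y_i$, where $\lambda=0$ gives the message $x_i$.

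Let $E$ be a set of elements and let $E_0$ consist of those of the first kind. For $j=1,2$, let $P_j$ be the set of $i$ such that $x_i+\lambda y_i$ occurs in $E$ for at least $j$ different values of $\lambda$. The span of $E$ is the direct sum of the span of $E_0\cup\{y_i:i\in P_2\}$ and one line, spanned by some $x_i+\lambda y_i$, for each $i\in P_1$. Its dimension is therefore
\[
|P_1|+\operatorname{rank}\big(E_0\cup\{y_i:i\in P_2\}\big).
\]
This rank is computed in the matroid of $\cI$, and $\pi$ preserves $P_1$ and $P_2$.
\end{IEEEproof}

The short codes come from the next two lemmas.

\begin{lemma}
\label{lem:twist}
Let $\sigma_1,\ldots,\sigma_J$ be automorphisms of $\F$. Let $u_j,v_j$, $j\in\idx{J}$, be vectors of a common length, and put
\[
c_0=\sum_j\sigma_j(u_j),\qquad c_1=\sum_j\sigma_j(v_j).
\]
Suppose that $\lambda$ is moved by $\sigma_i$ and fixed by every other $\sigma_j$. Then $v_i$ is a function of $c_0$, $c_1$ and the vectors $u_j+\lambda v_j$.
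\end{lemma}
\begin{IEEEproof}
We have
\[
c_0+\lambda c_1-\sum_j\sigma_j(u_j+\lambda v_j)=\big(\lambda-\sigma_i(\lambda)\big)\,\sigma_i(v_i),
\]
and the scalar on the right is nonzero.
\end{IEEEproof}

\begin{lemma}
\label{lem:field}
For every prime power $Q$ and every $J$, there are a finite extension $\F$ of $\F_Q$, automorphisms $\sigma_1,\ldots,\sigma_J$ of $\F$, and disjoint sets $\Gamma_1,\ldots,\Gamma_J\subseteq\F\setminus\F_Q$ of size at least $Q$, with the following property. Each $\sigma_j$ moves every element of $\Gamma_j$ and fixes every element of $\Gamma_i$ for $i\ne j$.
\end{lemma}
\begin{IEEEproof}
Take distinct primes $p_1,\ldots,p_J$ with product $P$. Put $\F=\F_{Q^P}$, $\Gamma_j=\F_{Q^{p_j}}\setminus\F_Q$ and $\sigma_j(a)=a^{Q^{P/p_j}}$. The fixed field of $\sigma_j$ is $\F_{Q^{P/p_j}}$. It contains $\F_{Q^{p_i}}$ for $i\ne j$ and meets $\F_{Q^{p_j}}$ in $\F_Q$. Finally, $|\Gamma_j|\ge Q^2-Q\ge Q$.
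\end{IEEEproof}

\begin{example}
Let $\F=\F_{2^{30}}$, and choose $\lambda_1\in\F_4$, $\lambda_2\in\F_8$ and $\lambda_3\in\F_{32}$, all outside $\F_2$. For $k\in\idx{3}$, receiver $k$ knows $z_i=x_i+\lambda_ky_i$ for $i\in\idx{3}$ and demands $y_k$. The source sends
\[
c_0=x_1^{2^{15}}+x_2^{2^{10}}+x_3^{2^{6}},\qquad
c_1=y_1^{2^{15}}+y_2^{2^{10}}+y_3^{2^{6}}.
\]
Receiver $1$ computes
\[
c_0+\lambda_1c_1+z_1^{2^{15}}+z_2^{2^{10}}+z_3^{2^{6}}=(\lambda_1+\lambda_1^2)\,y_1^{2^{15}}=y_1^{2^{15}}
\]
and recovers $y_1$. The other two receivers decode in the same way. This code is linear over $\F_2$ but not over $\F$.
\end{example}

\section{A Kakeya Inequality for Mutual Information}
\label{sec:kak}

In this section $\Lambda\subseteq\F_q$ is a set of size $b\ge1$, $\mu\in\F_q$ is arbitrary, and
\[
\eta=\log_q(2q/b).
\]
We write $\pi_\lambda(u,v)=u+\lambda v$. The first two lemmas are versions of known Kakeya estimates \cite{DKSS,EOT,GR}, and we prove them in the form needed here.

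The multiplicity of a polynomial $P$ in $\nu$ variables at a point $a$ is the least degree of a monomial of $P(a+Z)$. We use the following facts from \cite[Sec.~2]{DKSS}.
\begin{itemize}
\item[(M1)] $P$ has multiplicity at least $c$ at a point if and only if all its Hasse derivatives of order less than $c$ vanish there. These are $\binom{c+\nu-1}{\nu}$ homogeneous linear conditions.
\item[(M2)] A Hasse derivative of order $i$ lowers multiplicities by at most $i$. Restriction to an affine subspace does not lower them.
\item[(M3)] If $P\ne0$, its multiplicities at the points of $\F_q^\nu$ sum to at most $q^{\nu-1}\deg P$.
\end{itemize}

\begin{lemma}
\label{lem:set}
For every nonempty $S\subseteq\F_q^n\times\F_q^n$,
\[
|\pi_\mu S|\le2(1+n\ln q)\,q^{\eta n}\max_{\lambda\in\Lambda}|\pi_\lambda S|.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\mu\notin\Lambda$. Cover $\F_q^n$ by translates $\pi_\mu S+a_j$ using Lemma~\ref{lem:cover}, and let $S'=\bigcup_j(S+(a_j,0))$. Then $\pi_\mu S'=\F_q^n$, and $M=\max_{\lambda\in\Lambda}|\pi_\lambda S'|$ satisfies
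\begin{equation}
\label{eq:M}
M\le(1+n\ln q)\frac{q^n}{|\pi_\mu S|}\max_{\lambda\in\Lambda}|\pi_\lambda S|.
\end{equation}
For an integer $t\ge1$ put $c=bt$, $a=(b+q)t$ and $D=bqt-1$. We claim that
\begin{equation}
\label{eq:count}
bM\binom{a+n}{n+1}\ge\binom{D+n+1}{n+1}.
\end{equation}

Suppose not. By (M1) there is a nonzero polynomial $P(\theta,w)$ in $1+n$ variables, of degree at most $D$, with multiplicity at least $a$ at every $(\lambda,w)$ with $\lambda\in\Lambda$ and $w\in\pi_\lambda S'$. Division by $\theta-\mu$ does not change these multiplicities, so we may assume that $P(\mu,\cdot)$ is a nonzero polynomial.

Fix $(u,v)\in S'$ and a Hasse derivative of $P$ of order less than $c$. By (M2), its restriction to the line $\theta\mapsto(\theta,u+\theta v)$ has multiplicity greater than $a-c=qt$ at each of the $b$ points of $\Lambda$. Since $bqt>D$, the restriction is zero. Hence $P$ has multiplicity at least $c$ at $(\mu,u+\mu v)$. As $\pi_\mu S'=\F_q^n$, the polynomial $P(\mu,\cdot)$ has multiplicity at least $c$ everywhere. Then (M3) gives $D\ge cq=bqt$, a contradiction. This proves \eqref{eq:count}.

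Letting $t\to\infty$ in \eqref{eq:count} gives
\[
bM\ge\Big(\frac{bq}{b+q}\Big)^{n+1}\ge(b/2)^{n+1}.
\]
So $M\ge(b/2)^n/2$, and \eqref{eq:M} gives the lemma.
\end{IEEEproof}

\begin{lemma}
\label{lem:ent}
For random variables $u,v\in\F_q^n$ and $T$,
\[
H(u+\mu v\mid T)\le\max_{\lambda\in\Lambda}H(u+\lambda v\mid T)+\eta n.
\]
\end{lemma}
\begin{IEEEproof}
By continuity assume that all probabilities are rational. Apply Lemma~\ref{lem:set} to $S=S((u,v))\subseteq\F_q^{sn}\times\F_q^{sn}$. By (T1) and (T2), $|\pi_\lambda S|=q^{sH(u+\lambda v|T)-O(\log s)}$ for every $\lambda$. Take logarithms, divide by $s$ and let $s\to\infty$.
\end{IEEEproof}

The error in Lemma~\ref{lem:ent} is proportional to the dimension $n$. We now replace $n$ by a mutual information. To do so, we restrict to a random subspace whose dimension equals that information.

\begin{theorem}
\label{thm:kakeya}
Let $x,y$ be independent and uniform on $\F_q^n$. For every random variable $L$,
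\[
\min_{\lambda\in\Lambda}I(L;x+\lambda y)\le I(L;x+\mu y)+\eta\,I(L;x,y).
\]
\end{theorem}
\begin{IEEEproof}
Put $g(\lambda)=I(L;x+\lambda y)=n-H(x+\lambda y\mid L)$ and $r=I(L;x,y)$. If $r\ge n$, apply Lemma~\ref{lem:ent} with $T=L$. Assume from now on that $r<n$.

Let $(\bx,\by,\bL)$ consist of $s$ independent copies of $(x,y,L)$, so that $\bx,\by\in\F_q^{sn}$. Let $w$ be the least integer with $w\ge sr$. Independently choose a uniform $w$-dimensional subspace $W$ of $\F_q^{sn}$, and put
\[
T=(W,\ \bx+W,\ \by+W).
\]
Fix a basis of every subspace and a representative of every coset. Let $u,v\in\F_q^w$ be the coordinates of $\bx,\by$ within their cosets. Given $T$, the vector $u+\lambda v$ is uniform and is in bijection with $\bx+\lambda\by$. Hence
\[
I(\bL;\bx+\lambda\by\mid T)=w-H(u+\lambda v\mid\bL,T).
\]
Lemma~\ref{lem:ent} in dimension $w$, with conditioning on $(\bL,T)$, gives
\[
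\min_{\lambda\in\Lambda}I(\bL;\bx+\lambda\by\mid T)\le I(\bL;\bx+\mu\by\mid T)+\eta w.
\]
By the chain rule, for every $\lambda$,
\[
I(\bL;\bx+\lambda\by\mid T)=sg(\lambda)+I(\bL;T\mid\bx+\lambda\by)-I(\bL;T).
\]
The middle term is nonnegative and the last does not depend on $\lambda$. With $\bz=\bx+\mu\by$ we obtain
\begin{equation}
\label{eq:almost}
s\min_{\lambda\in\Lambda}g(\lambda)\le sg(\mu)+\eta w+I(\bL;T\mid\bz).
\end{equation}

We bound the last term by a soft-covering argument. Given $\bz$, the vector $\by$ is uniform and $T$ is equivalent to $(W,\by+W)$. Also, $W$ is independent of $(\bL,\bz,\by)$. Writing $p$ for conditional probabilities of $\bL$, we get
\[
I(\bL;T\mid\bz)=\mathbb{E}\log_q\frac{q^{-w}\sum_{\by'\in\by+W}p(\bL\mid\bz,\by')}{p(\bL\mid\bz)}.
\]
Each $\by'\ne\by$ lies in $\by+W$ with probability $(q^w-1)/(q^{sn}-1)\le q^{w-sn}$. For fixed $(\bL,\bz,\by)$, the average of the numerator over $W$ is therefore at most
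\[
q^{-w}p(\bL\mid\bz,\by)+p(\bL\mid\bz).
\]
Put $\iota=\log_q\big(p(\bL\mid\bz,\by)/p(\bL\mid\bz)\big)$. By Jensen's inequality,
\[
I(\bL;T\mid\bz)\le\mathbb{E}\log_q(1+q^{\iota-w})\le1+\mathbb{E}\max(\iota-w,0).
\]
The variable $\iota$ is a sum of $s$ independent, identically distributed, bounded terms. Its mean is $sI(L;y\mid x+\mu y)\le sr\le w$. So the last expectation is at most the standard deviation of $\iota$, which is $O(\sqrt{s})$. Divide \eqref{eq:almost} by $s$ and let $s\to\infty$.
\end{IEEEproof}

\begin{example}
Let $q=p^2$ and $\Lambda=\F_p$, and let $L$ consist of the cosets of $x$ and $y$ modulo $\F_p^n$. Then $I(L;x,y)=n$. We have $I(L;x+\lambda y)=n/2$ for $\lambda\in\F_p$, and $I(L;x+\mu y)=0$ for $\mu\notin\F_p$. Here $\eta=1/2+\log_q2$, so Theorem~\ref{thm:kakeya} is tight up to the term $\log_q2$.
\end{example}

We will use a conditional form. Let $x,y$ be independent and uniform on $\F_q^{n\times m}$ and let $L$ be arbitrary. For a matrix $A$ with $m$ rows, define
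\[
g_A(\lambda)=I(L;x+\lambda y\mid xA,yA).
\]

\begin{corollary}
\label{cor:cond}
For every $A$,
\begin{equation}
\label{eq:cond}
\min_{\lambda\in\Lambda}g_A(\lambda)\le g_A(\mu)+\eta\,I(L;x,y).
\end{equation}
Moreover, for matrices $K,D$ with $m$ rows there is a constant $c$ such that, for all $\lambda\in\F_q$,
\begin{equation}
\label{eq:gain}
I(L;yD\mid x+\lambda y,yK)=c+g_{[K\,D]}(\lambda)-g_K(\lambda).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let the columns of $A'$ be a basis of a complement of the column space of $A$. Then $(xA',yA')$ is uniform and independent of $(xA,yA)$. With $L'=(L,xA,yA)$ we have $g_A(\lambda)=I(L';xA'+\lambda yA')$ and
\[
I(L';xA',yA')=I(L;x,y\mid xA,yA)\le I(L;x,y).
\]
Theorem~\ref{thm:kakeya} now gives \eqref{eq:cond}.

The pair $(x+\lambda y,yA)$ determines $xA$, so
\[
I(L;x+\lambda y,yA)=I(L;xA,yA)+g_A(\lambda).
\]
Subtracting this identity for $A=K$ from the same identity for $A=[K\ D]$ gives \eqref{eq:gain}.
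\end{IEEEproof}

\section{Optimal Rates of Problems with a Common Matroid}
\label{sec:main}

We first show that the shares are almost useless whenever the evaluation points are numerous compared with the size of the field. The bound holds for every such choice of points and does not depend on the number of messages.

\begin{theorem}
\label{thm:converse}
Let $\cI$ be a problem over $\F_q$ with $N$ receivers. Suppose that $|\Lambda_k|\ge b$ for all $k$, where $b\ge1$ is an integer with $Nb\le q$. With $\eta=\log_q(2q/b)$,
\[
\frac{\beta(\cI)}{1+2N\eta}\le\beta(\cI[\Lambda])\le\beta(\cI).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is \eqref{eq:trivial}. For the lower bound, take a code $f$ for $\cI[\Lambda]$ of dimension $n$ and length $l$. Let $x,y$ be uniform, and put $L=f(x,y)$, $r=I(L;x,y)\le l$ and $U_k=[K_k\ D_k]$.

Call $\mu\in\F_q$ \emph{bad for $k$} if
\[
g_{K_k}(\mu)>\min_{\lambda\in\F_q}g_{K_k}(\lambda)+\eta r.
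\]
Fewer than $b$ points are bad for $k$. Otherwise \eqref{eq:cond} would fail for a set of $b$ bad points and a minimizer of $g_{K_k}$. Since $Nb\le q$, some $\mu$ is bad for no $k$. Fix this $\mu$.

For each $k$, \eqref{eq:cond} gives $\lambda_k\in\Lambda_k$ with
\[
g_{U_k}(\lambda_k)\le g_{U_k}(\mu)+\eta r.
\]
As $\mu$ is not bad, we also have $g_{K_k}(\lambda_k)\ge g_{K_k}(\mu)-\eta r$. Put $G_k(\lambda)=I(L;yD_k\mid x+\lambda y,yK_k)$. By \eqref{eq:gain},
\[
G_k(\lambda_k)\le G_k(\mu)+2\eta r.
\]
For every $\lambda$ the share $x+\lambda y$ is independent of $y$, so
\[
G_k(\lambda)=H(yD_k\mid yK_k)-H(yD_k\mid L,x+\lambda y,yK_k).
\]
The last entropy vanishes at $\lambda=\lambda_k$, because receiver $(k,\lambda_k)$ decodes. Hence $L'=(L,x+\mu y)$ satisfies
\[
H(yD_k\mid L',yK_k)\le2\eta r\quad\text{for all }k.
\]
Also $I(L';y)=I(L;y\mid x+\mu y)\le r$. Lemma~\ref{lem:round}, applied to $y$ and $L'$, gives $n\beta(\cI)\le(1+2N\eta)\,l$.
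\end{IEEEproof}

We can now prove the main theorem. It says that moving the evaluation points can remove the cost of any chosen set of receivers, at a total price of two transmissions, while the matroid stays fixed.

\begin{theorem}
\label{thm:main}
Let $\cI$ be a problem over $\F_q$ with $m$ messages, $N$ receivers and single demands. Let $0<\varepsilon\le1$, and let $Q\ge(4N)^{2N/\varepsilon}$ be a power of $q$. There are a finite extension $\F$ of $\F_Q$ and problems $\cJ_T$ over $\F$, one for each $T\subseteq\idx{N}$, with the following properties.
\begin{enumerate}
\item All the $\cJ_T$ have the same matroid. They have $2m$ messages, single demands and fewer than $Q$ receivers.
\item For every $T$,
\[
\frac{\beta(\cI_T)}{1+\varepsilon}\le\beta(\cJ_T)\le\beta(\cI_T)+2 .
\]
\item $\beta_{\mathrm{Sh}}(\cJ_T)\le2$ for every $T$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $b=\lfloor(Q-1)/N\rfloor$. Since $Q\ge2N$, we have $b\ge Q/(2N)$, and so
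\[
\eta=\log_Q(2Q/b)\le\log_Q(4N)\le\varepsilon/(2N).
\]
Choose disjoint sets $\Delta_1,\ldots,\Delta_N\subseteq\F_Q\setminus\{0\}$ of size $b$. Take $\F$, $\sigma_k$ and $\Gamma_k$ from Lemma~\ref{lem:field} with $J=N$, and shrink each $\Gamma_k$ to size $b$. Define $\cJ_T=\cI[\Lambda^T]$, where
\[
\Lambda^T_k=\begin{cases}\Delta_k,&k\in T,\\ \Gamma_k,&k\notin T.\end{cases}
\]
For each $T$, these sets are disjoint and have size $b$. Lemma~\ref{lem:matroid} gives 1). Any two receivers of $\cJ_T$ hold different shares, so Theorem~\ref{thm:shannon} gives 3).

For the lower bound in 2), assume $T\ne\emptyset$ and delete the receivers $(k,\lambda)$ with $k\notin T$. What remains is $\cI_T[(\Delta_k)_{k\in T}]$, a problem defined over $\F_Q$. Its optimal rate is the same over $\F$ as over $\F_Q$. By Theorem~\ref{thm:converse} over $\F_Q$, this rate is at least $\beta(\cI_T)/(1+\varepsilon)$.

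For the upper bound, apply a code for $\cI_T$ to $y$. This serves all receivers $(k,\lambda)$ with $k\in T$. In addition, send the two columns
\[
c_0=\sum_{j\notin T}\sigma_j(xD_j),\qquad c_1=\sum_{j\notin T}\sigma_j(yD_j).
\]
A receiver $(k,\lambda)$ with $k\notin T$ has $\lambda\in\Gamma_k$, and it knows $xD_j+\lambda yD_j=(x+\lambda y)D_j$ for every $j$. By Lemma~\ref{lem:twist} it recovers $yD_k$.
\end{IEEEproof}

The simplest choice of $\cI$ already gives a gap of the largest possible order.

\begin{corollary}
\label{cor:gap}
Let $m=2d$ and $0<\varepsilon\le1$. There are problems $\cJ$ and $\cJ'$ over the same finite field of characteristic two, with $m$ messages, single demands, at most $2(4d)^{2d/\varepsilon}$ receivers and the same matroid, such that
\[
\beta(\cJ)\le2,\qquad\beta(\cJ')\ge\frac{m}{2(1+\varepsilon)}.
\]
The Shannon bound of both problems is at most $2$.
\end{corollary}
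\begin{IEEEproof}
Let $\cI$ be the problem over $\F_2$ with $d$ messages and $d$ receivers, in which receiver $k$ knows nothing and demands message $k$. Then $\beta(\cI_T)=|T|$. Apply Theorem~\ref{thm:main} with the least admissible power $Q$ of two, and take $\cJ=\cJ_\emptyset$ and $\cJ'=\cJ_{\idx{d}}$.
\end{IEEEproof}

If some demand lies outside the span of the corresponding \textit{Has-set}, the optimal rate lies between $1$ and $m$. Otherwise it is $0$. The matroid tells us which case holds, so it determines the rate within a factor $m$. Corollary~\ref{cor:gap} shows that it does not do so within any factor below $m/4$.

The corollary also limits converse methods. A lower bound that uses only the joint entropies of the messages, the \textit{Has-sets} and the \textit{Want-sets} applies equally to $\cJ$ and $\cJ'$. It therefore cannot exceed $2$ on $\cJ'$, even if it uses every valid information inequality.

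\begin{example}
In Corollary~\ref{cor:gap} the source holds $d$ files $(x_i,y_i)$. Every receiver stores its own Reed--Solomon symbol $x_i+\lambda y_i$ of each file and needs one more symbol to complete one file. Up to parallel elements, the matroid is a direct sum of $d$ uniform matroids of rank two. In $\cJ$, two transmissions serve all the receivers. In $\cJ'$, no code improves by more than a factor $1+\varepsilon$ on sending $y_1,\ldots,y_d$ uncoded.
\end{example}

Over $\F_2$ the matroid determines the problem, but the gap persists for the discrete polymatroid.

\begin{corollary}
\label{cor:binary}
For every $C$ there are two problems over $\F_2$ with the same discrete polymatroid, and an integer $l\ge1$, such that the first has a scalar linear code of length $l$ and the second has optimal rate greater than $Cl$.
\end{corollary}
\begin{IEEEproof}
Take $\cJ$ and $\cJ'$ from Corollary~\ref{cor:gap}, with $\varepsilon=1$ and $d>4C$, over a field $\F_{2^e}$. Write each message as $e$ bits. Each known or demanded function becomes $e$ binary linear functions, and the rank of each collection of \textit{Has-sets} and \textit{Want-sets} is multiplied by $e$. The codes are the same maps as before, and their lengths are multiplied by $e$. The code $(c_0,c_1)$ for $\cJ$ becomes a scalar binary linear code of length $l=2e$. The second problem has rate at least $ed/2>Cl$.
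\end{IEEEproof}

\section{Problems with Polynomially Many Receivers}
\label{sec:poly}

The number of receivers in Corollary~\ref{cor:gap} grows exponentially with $m$. In this section we reduce it by iterating a construction of fixed size. The iteration relies on the fact that the error in Theorem~\ref{thm:kakeya} does not depend on the dimension.

\begin{theorem}
\label{thm:poly}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for infinitely many $m$. There are two problems over the same finite field of characteristic two, with $m$ messages, single demands, at most $m^C$ receivers and the same matroid, whose optimal rates are at most $m^\varepsilon$ and at least $m^{1-\varepsilon}$.
\end{theorem}
\begin{IEEEproof}
Fix $d\ge2$ with $(2d)^\varepsilon\ge4$, and a power of two $Q\ge(4d)^d$. Put $b=\lfloor(Q-1)/d\rfloor$. As before,
\[
\eta=\log_Q(2Q/b)\le\log_Q(4d)\le1/d.
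\]
Choose disjoint sets $\Delta_1,\ldots,\Delta_d\subseteq\F_Q\setminus\{0\}$ of size $b$. For $t\ge1$, apply Lemma~\ref{lem:field} with $J=td$. Index the automorphisms and sets as $\sigma_{a,i}$ and $\Gamma_{a,i}$, with $a\in\idx{t}$ and $i\in\idx{d}$, and shrink each $\Gamma_{a,i}$ to size $b$.

\emph{Construction.} Given a problem $\cI$, take $d$ copies of it on disjoint sets of messages. Apply Definition~\ref{def:lift} to their union, giving the same set $\Lambda_i$ to every receiver of copy $i$. Call the result $\cI\langle\Lambda_1,\ldots,\Lambda_d\rangle$, and write $x^{(i)},y^{(i)}$ for the blocks of $x,y$ that belong to copy $i$.

Let $\cJ_0=\cJ_0'$ have one message and one receiver, which knows nothing and demands that message. For $a\in\idx{t}$ put
\begin{align*}
\cJ_a&=\cJ_{a-1}\langle\Gamma_{a,1},\ldots,\Gamma_{a,d}\rangle,\\
\cJ'_a&=\cJ'_{a-1}\langle\Delta_1,\ldots,\Delta_d\rangle.
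\end{align*}
By Lemma~\ref{lem:matroid} and induction, $\cJ_t$ and $\cJ_t'$ have the same matroid. They have $m=(2d)^t$ messages and $(db)^t\le m^C$ receivers, where $C=\log_{2d}Q$.

\emph{Upper bound.} We show by induction that $\cJ_a$ has a code $f_a$ of dimension one and length $2^a$. The code is linear over the subfield fixed by all $\sigma_{a',i}$ with $a'\le a$. Let $f_0$ be the identity, and let $f_a$ consist of
\[
\sum_{j=1}^d\sigma_{a,j}\big(f_{a-1}(x^{(j)})\big)\quad\text{and}\quad
\sum_{j=1}^d\sigma_{a,j}\big(f_{a-1}(y^{(j)})\big).
\]
This has the stated length and linearity. Consider a receiver of copy $i$ with point $\lambda\in\Gamma_{a,i}$. The map $f_{a-1}$ is linear over a subfield containing $\lambda$, so for every $j$ the receiver can compute
\[
f_{a-1}(x^{(j)}+\lambda y^{(j)})=f_{a-1}(x^{(j)})+\lambda f_{a-1}(y^{(j)}).
\]
By Lemma~\ref{lem:twist} it obtains $f_{a-1}(y^{(i)})$, and then it decodes as in $\cJ_{a-1}$. Thus $\beta(\cJ_t)\le2^t\le m^\varepsilon$.

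\emph{Lower bound.} The problems $\cJ_a'$ are defined over $\F_Q$, and we work over that field. We claim that for uniform messages $X$ of any dimension and every random variable $L$,
\begin{equation}
\label{eq:ind}
I(L;X)\ge(d/2)^a\min_k I(L;XD_k\mid XK_k),
\end{equation}
where $k$ runs over the receivers of $\cJ'_a$. For $a=0$ this is an equality. Let $a\ge1$, write $X=(x,y)$ and $r=I(L;X)$, and let $G$ be the minimum in \eqref{eq:ind}.

Fix $i$ and $\lambda\in\Delta_i$, and put $L'=(L,x+\lambda y)$. The share is independent of $y$. So for every receiver $(K,D)$ of $\cJ'_{a-1}$,
\[
I(L';y^{(i)}D\mid y^{(i)}K)=I(L;y^{(i)}D\mid x+\lambda y,y^{(i)}K)\ge G.
\]
The induction hypothesis, applied to $y^{(i)}$ and $L'$, gives
\begin{equation}
\label{eq:block}
I(L;y^{(i)}\mid x+\lambda y)=I(L';y^{(i)})\ge(d/2)^{a-1}G.
\end{equation}

Let $\mu$ minimize $I(L;x+\mu y)$ over $\F_Q$, and let $A_i$ be the matrix with $yA_i=y^{(i)}$. By \eqref{eq:cond} there is $\lambda_i\in\Delta_i$ with $g_{A_i}(\lambda_i)\le g_{A_i}(\mu)+\eta r$. Apply \eqref{eq:gain} with $K$ empty and $D=A_i$. By the choice of $\mu$,
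\[
I(L;y^{(i)}\mid x+\lambda_iy)\le I(L;y^{(i)}\mid x+\mu y)+\eta r.
\]
The blocks $y^{(i)}$ are independent given $x+\mu y$, so
\[
\sum_{i=1}^d I(L;y^{(i)}\mid x+\mu y)\le I(L;y\mid x+\mu y)\le r.
\]
Summing over $i$ and using \eqref{eq:block}, we get
\[
d\,(d/2)^{a-1}G\le(1+d\eta)r\le2r.
\]
This proves \eqref{eq:ind}.

By induction on $a$, no demand in $\cJ_a'$ lies in the span of the corresponding \textit{Has-set}. So if $L$ is the output of a code of dimension $n$ for $\cJ_t'$, the minimum in \eqref{eq:ind} equals $n$. Hence
\[
\beta(\cJ_t')\ge(d/2)^t=m/4^t\ge m^{1-\varepsilon}.
\]
Letting $t$ vary gives infinitely many $m$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

We have shown that the matroid of a generalized index coding problem with $m$ messages can leave its optimal rate undetermined by a factor of order $m$, which is the largest possible order. Over a suitable extension field, one matroid accounts for the rates of all the subproblems of any given problem with single demands, up to a factor $1+\varepsilon$ and two transmissions. The rate is then governed by the arithmetic of the coefficients. In our examples, a Kakeya inequality detects this dependence, while joint entropies and functional submodularity do not.

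Two questions remain. First, the separation between a constant rate and a rate of order $m$ uses exponentially many receivers, and with polynomially many our smaller rate is $m^\varepsilon$. We do not know whether two problems with $N$ receivers and the same matroid can have rates $O(1)$ and $N^{\Omega(1)}$. Second, our short codes use field automorphisms. It would be interesting to find the largest gap between problems with the same matroid over a prime field.

\end{document}
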